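# On the semidefinite bound for concentric ellipsoids: a proof by the second derivative test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a symmetric $n\times n$ matrix, and let $A_1,\dots,A_m\succeq0$ satisfy $\sum_iA_i\succ0$. Nemirovski, Roos and Terlaky proved that the semidefinite relaxation of $\max\{x^TAx\mid x^TA_ix\le1,\ i=1,\dots,m\}$ overestimates the optimum by a factor of at most $2\ln(2m\mu)$, where $\mu=\min[m,\max_i\mathrm{Rank}\,A_i]$. We prove their theorem, with the factor $2\ln(2m)$, by applying the second derivative test to one explicit function. This proof uses no probability and never decomposes a solution of the relaxation. We also show that the leading constant 2 is optimal as $m\to\infty$, and that a feasible point achieving the guarantee can be computed from a solution of the relaxation by a Cholesky factorization and $n$ greedy choices of sign.

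**Key words.** semidefinite relaxations – quadratic programming – maximum principle

## 1. Introduction

Throughout, $A,A_1,\dots,A_m$ are real symmetric $n\times n$ matrices with $A_i\succeq0$ and $\sum_iA_i\succ0$. The matrix $A$ may be indefinite. We compare the problem

$$\max_x\{x^TAx\mid x^TA_ix\le1,\ i=1,\dots,m\}\tag{P}$$

with its relaxation

$$\max_X\{\mathrm{Tr}(AX)\mid \mathrm{Tr}(A_iX)\le1,\ i=1,\dots,m;\ X\succeq0\}.\tag{SDP}$$

Taking $X=xx^T$ gives $0\le\mathrm{Opt(P)}\le\mathrm{Opt(SDP)}$. The theorem of Nemirovski, Roos and Terlaky [5] is the reverse estimate

$$\mathrm{Opt(SDP)}\le2\ln(2m\mu)\,\mathrm{Opt(P)},\qquad\mu=\min[m,\max_i\mathrm{Rank}\,A_i].\tag{1}$$

This note gives a short calculus proof of

$$\mathrm{Opt(SDP)}\le2\ln(2m)\,\mathrm{Opt(P)},\tag{2}$$

which contains (1) because $\mu\ge1$. The closest earlier results are the following.

A) The proof in [5] reduces the rank of a solution $X$, factors it, and diagonalizes the transformed objective. It then splits each transformed constraint into rank one terms and rounds with random signs, using a large deviation estimate and a union bound over $m\mu$ events.

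B) The later proofs known to us also use random rounding. Hazan and Kale [1] give a short analysis with the factor $O(\ln(mn))$. Juditsky and Nemirovski obtain the rank-free factor $3\ln(\sqrt3\,m)$ ([3, Proposition 4.6]; see [2, Theorem 2.1]). A refinement to $2\ln m+2\sqrt{\ln m}+1$, quoted here from memory, is in Nemirovski's lecture notes. None of these factors yields (1) for $\mu=1$ and large $m$. For the cube, Megretski [4] has the slightly better factor $2\ln n$ for large $n$.

C) Two of our ingredients come from earlier work.

C.1) Nesterov [6] bounded a relaxation gap by means of second order optimality conditions. He works on $\ell_p$-balls and obtains the factor $e\ln m$ for rank one constraints and a different relaxation.

C.2) The hyperbolic cosine of a norm, and the bound on its second derivative, are used by Pinelis [7, (3.3)] to prove tail estimates for martingales. His Theorem 3.5, inserted into the rounding scheme of [5], also gives (2). Our contribution is therefore the proof, not the removal of $\mu$.

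The step we have not found elsewhere is to compare the objective with the logarithm of a sum of hyperbolic cosines on a dilate of the feasible set, as in the classical maximum principle. The difference has an interior minimizer, and its Hessian there supplies Lagrange multipliers certifying (2). This removes every step listed in A), as well as the exponential moment estimates behind B) and C.2). No duality theorem is needed either.

Section 2 contains the whole proof of (2). The remaining sections recover the other results of [5]: sharpness in Sect. 3, the rounding guarantees in Sect. 4, and two more general problems in Sect. 5.

## 2. Main result

Put

$$\alpha=2\ln(2m),\qquad\|x\|_i=\sqrt{x^TA_ix},\qquad F(x)=\sum_{i=1}^m\cosh\|x\|_i .$$

The function $F$ is smooth, since $\cosh\|x\|_i$ is an everywhere convergent power series in $x^TA_ix$. The choice of $\alpha$ ensures that

$$\cosh\alpha>\tfrac12e^{\alpha}=me^{\alpha/2}.\tag{3}$$

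**Proposition 1.** *There are weights $w_i\ge0$ with $\sum_iw_i=1$ such that*

$$A\preceq\alpha\,\mathrm{Opt(P)}\sum_{i=1}^mw_iA_i .$$

**Corollary 1.** $\mathrm{Opt(SDP)}\le2\ln(2m)\,\mathrm{Opt(P)}$.

*Proposition ⇒ Corollary:* If $X$ is feasible for (SDP), then

$$\mathrm{Tr}(AX)\le\alpha\,\mathrm{Opt(P)}\sum_iw_i\mathrm{Tr}(A_iX)\le\alpha\,\mathrm{Opt(P)}.\qquad\square$$

*Proof of Proposition.* $1^0$. Let $v=\mathrm{Opt(P)}\ge0$, and consider

$$h(x)=2\alpha v\ln\frac{F(x)}m-x^TAx$$

on the compact set $K=\{x\mid\max_i\|x\|_i\le\alpha\}$. At a boundary point of $K$ some $\|x\|_i$ equals $\alpha$, so $\ln(F(x)/m)\ge\alpha/2$ by (3). Also $x^TAx\le\alpha^2v$, because $x/\alpha$ is feasible for (P). Thus $h\ge0$ on the boundary, while $h(0)=0$. Hence $h$ attains its minimum over $K$ at some interior point $x_*$. There $\nabla^2h(x_*)\succeq0$, that is,

$$A\preceq\alpha v\,\nabla^2(\ln F)(x_*).\tag{4}$$

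$2^0$. We bound this Hessian. If $r=\|x\|_i>0$ and $g=A_ix/r$, then

$$\nabla^2\cosh\|x\|_i=(\cosh r)\,gg^T+\frac{\sinh r}{r}\,(A_i-gg^T)\preceq(\cosh r)\,A_i,$$

since $gg^T\preceq A_i$ by Cauchy–Schwarz and $\sinh r\le r\cosh r$. If $r=0$, the Hessian equals $A_i$ and the same bound holds. Consequently,

$$\nabla^2\ln F=\frac{\nabla^2F}{F}-\frac{\nabla F\,\nabla F^T}{F^2}\preceq\sum_{i=1}^m\frac{\cosh\|x\|_i}{F(x)}\,A_i .$$

Together with (4), this proves the claim with $w_i=\cosh\|x_*\|_i/F(x_*)$. $\square$

## 3. Sharpness of (2)

It is shown in [5] that the gap can be at least $0.55\ln m$ for large $m$. We use instances of the same form, replacing the packing of the sphere used there by a classical random covering (cf. [9]).

**Proposition 2.** *Let $0<\kappa<2$. For every sufficiently large $m$ there is an instance of* (P) *with $A=I$, all $A_i$ of rank one and $n=O_\kappa(\ln m)$, such that*

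$$\mathrm{Opt(SDP)}\ge\kappa\ln m\cdot\mathrm{Opt(P)}.$$

*Proof.* Fix $b,\eta>0$ such that $d=b+2\eta<1$ and

$$\theta:=\frac{\kappa}{2b^2}\ln\frac1{1-d^2}<1.$$

This is possible because $\theta\to\kappa/2$ as $b\to0$ and $\eta/b\to0$. Let $n=\lceil\kappa b^{-2}\ln m\rceil$, with $m$ so large that $n\ge3$.

Draw $a_1,\dots,a_m$ independently and uniformly from the unit sphere of $\mathbf R^n$. For a unit vector $u$, the density of $|a_i^Tu|$ on $[0,1]$ is $(1-t^2)^{(n-3)/2}$ divided by its integral, and that integral is at most 1. Integrating over $[b+\eta,d]$ gives

$$\mathrm{Prob}\{|a_i^Tu|\ge b+\eta\}\ge\eta(1-d^2)^{(n-3)/2}\ge\eta m^{-\theta}.$$

Let $N$ be a maximal $\eta$-separated subset of the sphere. Comparing volumes shows that it has at most $(3/\eta)^n$ points. The probability that some $u\in N$ has $\max_i|a_i^Tu|<b+\eta$ is therefore at most $(3/\eta)^n\exp\{-\eta m^{1-\theta}\}$, which is less than 1 for large $m$. Fix vectors $a_i$ for which no such $u$ exists.

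Every unit vector $x$ is within distance $\eta$ of $N$, so $\max_i|a_i^Tx|\ge b$. With $A=I$ and $A_i=a_ia_i^T$, this gives $\sum_iA_i\succ0$ and $\mathrm{Opt(P)}\le b^{-2}$. Since $X=I$ is feasible for (SDP), we have $\mathrm{Opt(SDP)}\ge n\ge\kappa b^{-2}\ln m$. $\square$

The gap is always at least 1, so a smaller absolute constant $\kappa>0$ works for all $m$.

## 4. Derandomization

To compute a good feasible point, we use a finite difference form of step $2^0$:

$$\tfrac12\big[\cosh\|x+y\|_i+\cosh\|x-y\|_i\big]\le\cosh\|x\|_i\,\cosh\|y\|_i .\tag{5}$$

To check it, note that $\psi(s)=\cosh\sqrt s=\sum_{k\ge0}s^k/(2k)!$ is convex on $[0,\infty)$. With $a=\|x\|_i$ and $b=\|y\|_i$, the left side of (5) is

$$\tfrac12\big[\psi(a^2+b^2+t)+\psi(a^2+b^2-t)\big],\qquad t=2x^TA_iy\in[-2ab,2ab].$$

This even convex function of $t$ is largest at $t=2ab$, where it equals $\frac12[\cosh(a+b)+\cosh(a-b)]=\cosh a\cosh b$.

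As in [5, Sect. 4], we now choose signs one at a time under a hyperbolic cosine potential, a method that goes back to Spencer [8]. Including the objective in the potential makes diagonalization unnecessary.

**Proposition 3.** *Let $X$ be feasible for* (SDP), *with $\gamma=\mathrm{Tr}(AX)>0$. A feasible point $x$ of* (P) *that lies in the range of $X$ and has $x^TAx=\gamma/\alpha$ can be computed deterministically with $O(mn^3)$ real arithmetic operations, comparisons and evaluations of elementary functions.*

*Proof.* Write $\alpha X=\sum_{k=1}^ny_ky_k^T$ by Cholesky factorization, allowing zero columns, and put $Q(x)=(\alpha/\gamma)\,x^TAx$. Then

$$\sum_k\|y_k\|_i^2\le\alpha,\qquad\sum_kQ(y_k)=\alpha^2.\tag{6}$$

Let $c=\psi'(\alpha^2)>0$, so that $s=\alpha^2$ minimizes $\psi(s)-cs$ on $[0,\infty)$. For $0\le k\le n$ define

$$\Phi_k(x)=\sum_{i=1}^m\cosh\|x\|_i\prod_{l>k}\cosh\|y_l\|_i-c\Big[Q(x)+\sum_{l>k}Q(y_l)\Big].$$

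By (5) and the parallelogram identity for $Q$,

$$\tfrac12\big[\Phi_k(x+y_k)+\Phi_k(x-y_k)\big]\le\Phi_{k-1}(x).$$

Start from $z_0=0$, and let $z_k$ be whichever of $z_{k-1}\pm y_k$ has the smaller value of $\Phi_k$. By $\cosh t\le e^{t^2/2}$, (6) and (3), the last point $z=z_n$ satisfies, for every $i$,

$$\begin{aligned}\psi(\|z\|_i^2)-cQ(z)&\le\Phi_n(z)\le\Phi_0(0)\le me^{\alpha/2}-c\alpha^2\\&<\psi(\alpha^2)-c\alpha^2\le\psi(\|z\|_i^2)-c\|z\|_i^2 .\end{aligned}$$

Hence $Q(z)>\|z\|_i^2$ for all $i$, and $x=z/\sqrt{Q(z)}$ has the required properties. The factorization costs $O(n^3)$ operations, and each of the $n$ steps costs $O(mn^2)$ once the numbers $\|y_l\|_i$ and $Q(y_l)$ have been computed. $\square$

*Remark.* Inequality (5) also gives the probability bound of [5, Proposition 1], with $\mu$ replaced by 1. The algorithm there writes $X=\sum_ku_ku_k^T$ with $u_k^TAu_l=0$ for $k\ne l$, and forms $z=\sum_k\xi_ku_k$ with independent uniform signs $\xi_k$. Then $z^TAz=\gamma>0$, so its output $x=z/\max_i\|z\|_i$ is well defined and feasible.

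For $\beta>0$, repeated use of (5) gives $\mathbf E\,F(\sqrt\beta z)\le me^{\beta/2}$. If $x^TAx<\gamma/\beta$, then $\max_i\|z\|_i^2>\beta$, and so $F(\sqrt\beta z)>\cosh\beta$. By Markov's inequality,

$$\mathrm{Prob}\{x^TAx\ge\gamma/\beta\}\ge1-\frac{me^{\beta/2}}{\cosh\beta}>1-2me^{-\beta/2}.$$

## 5. Extensions

The two reductions of [5, Sect. 5] carry over with the rank-free constant.

*Variable right hand sides.* Let $T\subset\mathbf R^m_+$ be nonempty, compact and convex. Replace the constraints of (P) by $x^TA_ix\le t_i$, $t\in T$, and those of (SDP) by $\mathrm{Tr}(A_iX)\le t_i$, $t\in T$, $X\succeq0$. Then (2) remains true.

Indeed, let $(X,t)$ be feasible for the relaxation, with value $\gamma>0$. Apply Proposition 3 after replacing $A_i$ by $A_i/t_i$ whenever $t_i>0$. If $t_i=0$, then $A_iX=0$, so $x^TA_ix=0$ because $x$ lies in the range of $X$. Thus $(x,t)$ is feasible and has value $\gamma/(2\ln(2m))$.

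*A linear term in the objective.* To maximize $f(x)=x^TAx+2b^Tx$ over the feasible set of (P), pass to the form $x^TAx+2\tau b^Tx$ and add the constraint $\tau^2\le1$. This is an instance of (P) with $m+1$ constraints. It has the same optimal value, since $\tau=1$ is allowed and

$$x^TAx+2\tau b^Tx\le\max[f(x),f(-x)]\qquad\text{for }|\tau|\le1.$$

Corollary 1 and Proposition 3 therefore apply to its relaxation with the factor $2\ln(2m+2)$, the point returned being the better of $\pm x$.
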